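\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Asymptotically Sharp Small-Coefficient Khintchine and $\pi/2$ Theorems under Bounded Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the independence assumption can be weakened in Yu's quadratic normal approximation for the first absolute moment of a Rademacher sum. Let $Y_1,\dots,Y_n$ be $k$-wise independent uniform signs, and let $\norm{w}_2=1$ and $\norm{w}_\infty\le\beta$. As $\beta\to0$ and $k\to\infty$, at any relative speed, the largest relative excess of $\E|\sum_j w_jY_j|$ over $\sqrt{2/\pi}$ is asymptotic to $\max\{\beta^2/4,\pi^2/(12k)\}$, and the largest relative deficit is asymptotic to $\max\{\beta^2/4,\pi^2/(6k)\}$. For arbitrary unit vectors $w$, passing from independent to $k$-wise independent signs raises this moment by at most $(1+o(1))\sqrt{2/\pi}/k$ and lowers it by at most $(\pi^2/6+o(1))\sqrt{2/\pi}/k$. Constructions based on a parity check and on Gauss--Hermite quadrature show that both constants are optimal. As an application, we find the leading error term in the $\pi/2$ theorem for Boolean functions of $k$-wise independent inputs.
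\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be uniform on $\{\pm1\}^n$. A random vector $Y\in\{\pm1\}^n$ is called \emph{$k$-wise independent} if any $k$ or fewer of its coordinates are independent uniform signs. Equivalently, $\E P(Y)=\E P(X)$ for every polynomial $P$ of degree at most $k$. For $w\in\R^n$ with $\norm{w}_2=1$, put
\[
W=\sum_{j=1}^n w_jX_j,\qquad V=\sum_{j=1}^n w_jY_j .
\]
Throughout, $Z$ is a standard Gaussian variable with density $\varphi$, and $a=\E|Z|=\sqrt{2/\pi}=2\varphi(0)$. K\"onig, Sch\"utt, and Tomczak-Jaegermann \cite{KST} showed that $|\E|W|-a|\le(1-a)\beta$ when $\norm{w}_\infty\le\beta$. Yu \cite{Yu} recently improved this to
\begin{equation}\label{eq:yu}
\big|\E|W|-a\big|\le C\beta^2,
\end{equation}
and deduced a quadratic error term in the $\pi/2$ theorem for Boolean functions.

The exponent in \eqref{eq:yu} is optimal. In this work, we ask how much independence the inequality needs. We define
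\[
G_k^+(\beta)=\sup\E|V|,\qquad G_k^-(\beta)=\inf\E|V|,
\]
where both extrema are over all $n$, all unit vectors $w\in\R^n$ with $\norm{w}_\infty\le\beta$, and all $k$-wise independent $Y$. Our main theorem gives the leading correction to each of them.

\begin{thm}[Small-Coefficient Khintchine Inequality under Bounded Independence]\label{thm:main}
As $\beta\to0$ and $k\to\infty$, with no relation assumed between them,
\begin{align*}
G_k^+(\beta)&=\sqrt{\frac2\pi}\left(1+(1+o(1))\max\left\{\frac{\beta^2}{4},\frac{\pi^2}{12k}\right\}\right),\\
G_k^-(\beta)&=\sqrt{\frac2\pi}\left(1-(1+o(1))\max\left\{\frac{\beta^2}{4},\frac{\pi^2}{6k}\right\}\right).
\end{align*}
\end{thm}

Thus independence of order $\beta^{-2}$ is necessary and sufficient for \eqref{eq:yu} to hold uniformly in $n$. The two sources of error combine by a maximum, which produces sharp thresholds. The largest excess is asymptotically the same as for independent signs exactly when $\liminf k\beta^2\ge\pi^2/3$. For the largest deficit, the threshold is $2\pi^2/3$.

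Our second theorem compares $V$ directly with $W$ and needs no bound on $\norm{w}_\infty$. Let
\[
\Delta_k^+=\sup\big(\E\psi(V)-\E\psi(W)\big),\qquad
\Delta_k^-=\sup\big(\E\psi(W)-\E\psi(V)\big),
\]
where the suprema are over all $n$, all unit vectors $w$, all $k$-wise independent $Y$, and all convex $1$-Lipschitz functions $\psi:\R\to\R$.

\begin{thm}[Comparison for Arbitrary Coefficients]\label{thm:all}
As $k\to\infty$,
\[
\Delta_k^+=(1+o(1))\sqrt{\frac2\pi}\,\frac1k,\qquad
\Delta_k^-=\left(\frac{\pi^2}{6}+o(1)\right)\sqrt{\frac2\pi}\,\frac1k .
\]
The same asymptotics hold if the suprema are restricted to $\psi(x)=|x|$.
\end{thm}

Three examples, all with $w_j=n^{-1/2}$, account for the constants. The first has independent signs. With $S_n=\sum_jX_j$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac{\E|S_n|}{\sqrt n}=a\left(1-\frac{(-1)^n}{4n}+O(n^{-2})\right).
\end{equation}
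In the second, $n$ is much larger than $k$, and the law of $V$ is close to a Gauss--Hermite quadrature rule. It is constructed in Section \ref{sec:GH} and gives the constants $\pi^2/12$ and $\pi^2/6$.

In the third, $n\in\{k+1,k+2\}$ is even and $Y$ is $X$ conditioned on $\prod_jX_j=\eta$, where $\eta=\pm1$. This vector is $(n-1)$-wise independent. The centered second difference of $r\mapsto|n-2r|$ equals $4$ at $r=n/2$ and vanishes elsewhere. Hence, for the appropriate sign $\eta$,
\begin{equation}\label{eq:parity}
\E|V|-\E|W|=\frac{\eta}{2^n\sqrt n}\sum_{r=0}^n(-1)^r\binom nr|n-2r|
=\frac{4}{2^{n}\sqrt n}\binom{n-2}{n/2-1}\sim\frac ak .
\end{equation}
This example also shows that convexity is needed in Theorem \ref{thm:all}. If $\psi$ is the distance to the support of $V$, then $\E\psi(W)-\E\psi(V)=n^{-1/2}$.

The closest earlier result for general weights is that of Diakonikolas, Gopalan, Jaiswal, Servedio, and Viola \cite{DGJSV}: the distribution functions of $V$ and $W$ differ by $O(k^{-1/2}\log k)$. Integrating this bound controls $\E|V|-\E|W|$ by $k^{-1/2}$ up to logarithms, and we know of no better uniform estimate in the literature. Benjamini, Gurel-Gurevich, and Peled \cite{BGP} treated majority through the classical moment problem, and our second example uses their reduction. In the one-dimensional Gaussian moment problem, the order $1/k$ belongs to the classical theory of one-sided approximation \cite{FS}. Other Khintchine-type inequalities for $k$-wise independent signs appear in \cite{Berger,PS}. For independent signs, the lower estimate with constant $1/4$ already follows from Haagerup's work \cite{Haagerup}.

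We prove both theorems by combining band-limited majorants and minorants of $|x|$ with a comparison of characteristic functions. Fourier smoothing is a familiar tool for bounded independence \cite{DKN,GKM}, and Diakonikolas and Kane \cite{DK} recently used a wave operator for a related purpose in Gaussian space. The constants depend on the range of frequencies that $k$-wise independence controls. Taylor expansion gives the range $|t|<\sqrt{k/e}$. Lemma \ref{lem:cf} extends it, asymptotically, to the first solution of $\sum_j(1-\cos w_jt)=k$, which is at least $\sqrt{2k}$. Both the constant $\sqrt2$ and the dependence on $w$ are used below.

\section{Preliminaries}

We write $C$ for universal constants, $\phi_U(t)=\E e^{itU}$, and $\widehat g(t)=\int g(x)e^{-itx}\,dx$. We also set
\[
c_+=\frac{\pi^2}{12},\qquad c_-=\frac{\pi^2}{6},\qquad q=\sum_jw_j^4,\qquad D(t)=\sum_j(1-\cos w_jt).
\]
Note that $q\le\norm{w}_\infty^2$ and $D(t)\le t^2/2$. Since $|\cos x|\le e^{-(\sin^2x)/2}$,
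\begin{equation}\label{eq:decay}
|\phi_W(t)|\le\exp\Big(-\frac12\sum_j\sin^2w_jt\Big)=e^{-D(2t)/4}.
\end{equation}
From $1-\cos x\le\frac{x^2}{2}-\frac{x^4}{24}+\frac{x^6}{720}$ and $\frac1{24}-\frac{\pi^2}{720}>\frac1{4\pi^2}$, we also have
\begin{equation}\label{eq:cos}
1-\cos x\le\frac{x^2}{2}\left(1-\frac{x^2}{2\pi^2}\right),\qquad|x|\le\pi .
\end{equation}

\subsection{Characteristic Functions under Bounded Independence}

Let $k\ge4$ and $0<\eps\le1/2$. We call $T\in(0,k]$ \emph{$(k,\eps)$-admissible} for $w$ if
\[
D(t)\le(1-\eps)k\qquad\text{for all }0\le t\le T .
\]

\begin{lem}\label{lem:cf}
If $Y$ is $k$-wise independent and $T$ is $(k,\eps)$-admissible, then
\[
|\phi_V(t)-\phi_W(t)|\le3|t|\sqrt k\,e^{-\eps^2k/8},\qquad|t|\le T .
\]
\end{lem}

\begin{proof}
We may assume $t\ge0$. Let $L(x)=\sum_jw_jx_j$ and $\chi_S(x)=\prod_{j\in S}x_j$. On the cube, write
\[
e^{iuL(x)}=\prod_j(\cos uw_j+ix_j\sin uw_j)=\sum_{r\ge0}F_r(u,x),
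\]
where $F_r$ is multilinear and homogeneous of degree $r$ in $x$. Under the uniform measure, $\norm{F_r(u)}_2^2=\PP(N_u=r)$, where $N_u$ is a sum of independent Bernoulli variables with means $\sin^2uw_j$. In particular, $\E N_u=D(2u)/2$.

Multiplication by $L$ is the sum of the mutually adjoint operators
\[
A^+\chi_S=\sum_{j\notin S}w_j\chi_{S\cup\{j\}},\qquad A^-\chi_S=\sum_{j\in S}w_j\chi_{S\setminus\{j\}} .
\]
Put $m=\lfloor k/2\rfloor-1$. For $F=\sum_{|S|=m}b_S\chi_S$, the Cauchy--Schwarz inequality gives
\[
\norm{A^+F}_2^2=\sum_{|S|=m+1}\Big|\sum_{j\in S}w_jb_{S\setminus\{j\}}\Big|^2\le(m+1)\norm{F}_2^2 .
\]
By duality, the same bound holds for $A^-$ on degree $m+1$.

Let $P_u=\sum_{r\le m}F_r(u)$. Comparing degrees in $\partial_ue^{iuL}=iLe^{iuL}$ gives $\partial_uF_r=i(A^+F_{r-1}+A^-F_{r+1})$, with $F_{-1}=0$. Therefore
\[
R_u:=\partial_uP_u-iLP_u=i\big(A^-F_{m+1}-A^+F_m\big).
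\]
The two terms are orthogonal, so $\E|R_u(X)|^2\le(m+1)\PP(N_u\ge m)$. For $0\le u\le T/2$, Markov's inequality applied to $(1-\eps)^{-N_u}$ yields
\[
\PP(N_u\ge m)\le(1-\eps)^m\exp\Big(\frac{\eps\,\E N_u}{1-\eps}\Big)
\le(1-\eps)^{(k-3)/2}e^{\eps k/2}\le3e^{-\eps^2k/4}.
\]

The polynomials $|R_u|^2$, $|P_u|^2$, and $P_u^2$ have degree at most $k$. Each therefore has the same expectation at $Y$ as at $X$. Moreover, $P_0=1$ and $\partial_u(e^{-iuL}P_u)=e^{-iuL}R_u$, so at every point of the cube
\[
\big|P_{t/2}-e^{itL/2}\big|\le\int_0^{t/2}|R_u|\,du .
\]
By Minkowski's inequality, under the law of either $X$ or $Y$,
\[
\big\|P_{t/2}-e^{itL/2}\big\|_2\le\delta:=\frac t2\sqrt{\frac{3k}{2}}\,e^{-\eps^2k/8},\qquad\big\|P_{t/2}\big\|_2\le1 .
\]
Factoring a difference of squares gives $|\E e^{itL}-\E P_{t/2}^2|\le2\delta$ under either law. Hence $|\phi_V(t)-\phi_W(t)|\le4\delta$, which proves the lemma.
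\end{proof}

\subsection{Extremal Functions for the Absolute Value}

We use the Beurling--Selberg majorant and minorant of $|x|$; see \cite{Littmann,CV}. The following formulas let us check the required properties directly. Define
\[
g_+(x)=\frac2\pi\int_0^\infty\frac{y^2\cos^2x}{(x^2+y^2)\cosh^2y}\,dy,\qquad
g_-(x)=\frac2\pi\int_0^\infty\frac{y^2\sin^2x}{(x^2+y^2)\sinh^2y}\,dy,
\]
and, for $T>0$,
\[
g_{\pm,T}(x)=\frac2T\,g_\pm\Big(\frac{Tx}{2}\Big),\qquad M_{\pm,T}(x)=|x|\pm g_{\pm,T}(x).
\]

\begin{lem}\label{lem:BS}
The functions $g_\pm$ are even and continuous, and $0\le g_\pm(x)\le C/(1+x^2)$. Moreover,
\[
\widehat g_{\pm,T}(0)=\frac{4c_\pm}{T^2},\qquad\widehat g_{\pm,T}(t)=\pm\frac2{t^2}\quad\text{for }|t|\ge T .
\]
\end{lem}

\begin{proof}
The two integrands are bounded by $\cosh^{-2}y$ and $y^2\sinh^{-2}y$, respectively, and both are bounded by $x^{-2}y^2\sinh^{-2}y$. This proves the first assertion. By scaling, it remains to treat $T=2$. The Fourier transforms of $\cos^2x/(x^2+y^2)$ and $\sin^2x/(x^2+y^2)$ are
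\[
\frac{\pi}{4y}\Big(2e^{-y|t|}\pm\big(e^{-y|t-2|}+e^{-y|t+2|}\big)\Big).
\]
For $|t|\ge2$, they equal $\frac\pi ye^{-y|t|}\cosh^2y$ and $-\frac\pi ye^{-y|t|}\sinh^2y$. Hence $\widehat g_\pm(t)=\pm2\int_0^\infty ye^{-y|t|}\,dy=\pm2/t^2$. At $t=0$, we obtain $\widehat g_\pm(0)=\int_0^\infty4y(e^{2y}\pm1)^{-1}\,dy=c_\pm$.
\end{proof}

Recall that $|x|=\frac1\pi\int_\R(1-\cos tx)t^{-2}\,dt$. Together with Lemma \ref{lem:BS} and Fourier inversion, this gives, for integrable $U$ and $U'$,
\begin{equation}\label{eq:band}
\E M_{\pm,T}(U)-\E M_{\pm,T}(U')=\frac1{2\pi}\int_{-T}^T\Big(\pm\widehat g_{\pm,T}(t)-\frac2{t^2}\Big)\operatorname{Re}\big(\phi_U(t)-\phi_{U'}(t)\big)\,dt .
\end{equation}

\begin{lem}\label{lem:compare}
Under the assumptions of Lemma \ref{lem:cf}, uniformly in $s\in\R$,
\[
\pm\big(\E|V-s|-\E|W-s|\big)\le\E g_{\pm,T}(W-s)+O_\eps(k^{-2}).
\]
\end{lem}

\begin{proof}
Let $\delta=3\sqrt k\,e^{-\eps^2k/8}$. Since $V$ and $W$ have mean $0$ and variance $1$, Lemma \ref{lem:cf} gives
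\[
|\phi_V(t)-\phi_W(t)|\le\min\{t^2,\delta|t|\}\le\sqrt\delta\,|t|^{3/2},\qquad|t|\le T .
\]
On this interval, $|\widehat g_{\pm,T}(t)|\le4c_\pm/T^2\le C/t^2$. By \eqref{eq:band} and $T\le k$,
\[
\big|\E M_{\pm,T}(V-s)-\E M_{\pm,T}(W-s)\big|\le C\sqrt{T\delta}=O_\eps(k^{-2}).
\]
The claim follows from $M_{-,T}(x)\le|x|\le M_{+,T}(x)$.
\end{proof}

\subsection{Edgeworth Estimate}

The next lemma evaluates the majorant and the minorant at the independent sum.

\begin{lem}\label{lem:edge}
If $0<\eps\le1/2$ and $1\le T\le(1-\eps)\pi/\sqrt q$, then
\[
\E M_{\pm,T}(W)=a\left(1+\frac q{12}\pm\frac{2c_\pm}{T^2}\right)+O_\eps(T^{-3}).
\]
\end{lem}

\begin{proof}
By Markov's inequality, the indices with $w_j^2\le q/(1-\eps)$ contribute at least $\eps$ to $\sum_jw_j^2$. For these indices and $|t|\le T$, we have $|w_jt|\le\pi\sqrt{1-\eps}$. Thus \eqref{eq:decay} gives $|\phi_W(t)|\le e^{-bt^2}$ on $[-T,T]$, for some $b=b(\eps)\in(0,1/2]$. We claim that
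\begin{equation}\label{eq:edge}
\phi_W(t)-e^{-t^2/2}=-\frac{qt^4}{12}e^{-t^2/2}+O\big(q^{3/2}t^6e^{-bt^2}\big),\qquad|t|\le T .
\end{equation}
If $qt^4\le1$, then every $|w_jt|\le1$, and \eqref{eq:edge} follows from $\log\cos x=-x^2/2-x^4/12+O(x^6)$ and $\sum_jw_j^6\le q^{3/2}$. If $qt^4>1$, the error term dominates each of the other three terms.

Insert \eqref{eq:edge} into \eqref{eq:band} with $U=W$ and $U'=Z$. Since $q$ and $\norm{\widehat g_{\pm,T}}_\infty$ are both $O(T^{-2})$,
\[
\E M_{\pm,T}(W)-\E M_{\pm,T}(Z)=\frac{q}{12\pi}\int_\R t^2e^{-t^2/2}\,dt+O_\eps(T^{-3})=\frac{aq}{12}+O_\eps(T^{-3}).
\]
Finally, $|\varphi(2x/T)-\varphi(0)|\le C\min\{1,x^2/T^2\}$, so Lemma \ref{lem:BS} yields
\[
\E g_{\pm,T}(Z)=\frac4{T^2}\int g_\pm(x)\varphi(2x/T)\,dx=\frac{2ac_\pm}{T^2}+O(T^{-3}).\qedhere
\]
\end{proof}

\subsection{Gauss--Hermite Construction}\label{sec:GH}

Let $H_m$ be the Hermite polynomial of degree $m$ for the weight $\varphi$. By the Gauss quadrature theorem \cite[Section 3.4]{Szego}, there is a random variable $Z_m$, whose support is the set of $m$ real zeros of $H_m$, such that $\E p(Z_m)=\E p(Z)$ for all polynomials $p$ of degree at most $2m-1$.

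\begin{lem}\label{lem:GH}
We have
\[
\liminf_{m\text{ even}}m\big(\E|Z_m|-a\big)\ge\frac{ac_+}{2},\qquad
\liminf_{m\text{ odd}}m\big(a-\E|Z_m|\big)\ge\frac{ac_-}{2}.
\]
\end{lem}

\begin{proof}
Since $H_m^2$ is even, for $y>0$ the function $\big(1-H_m(x)^2/H_m(iy)^2\big)/(x^2+y^2)$ is a polynomial in $x$ of degree $2m-2$. Applying the quadrature rule to it gives
\[
\E\frac1{Z^2+y^2}-\E\frac1{Z_m^2+y^2}=\E\frac{H_m(Z)^2}{H_m(iy)^2(Z^2+y^2)} .
\]
Let $u_m(z)$ be the multiple of $H_m(z/\sqrt m)$ with $u_m(0)=1$ for even $m$ and $u_m'(0)=1$ for odd $m$. Using $|x|=\frac2\pi\int_0^\infty\big(1-\frac{y^2}{x^2+y^2}\big)dy$ and rescaling both variables, we obtain
\[
m\big(\E|Z_m|-a\big)=\frac2\pi\int_\R\int_0^\infty\frac{y^2u_m(x)^2}{(x^2+y^2)u_m(iy)^2}\,\varphi\Big(\frac x{\sqrt m}\Big)\,dy\,dx .
\]
The integrand is nonnegative for even $m$ and nonpositive for odd $m$.

Hermite's equation reads $u_m''-zu_m'/m+u_m=0$. The Taylor coefficients of $u_m$ therefore satisfy $b_{r+2}=-\frac{1-r/m}{(r+1)(r+2)}b_r$. Consequently, for every complex $z$, we have $u_m(z)\to\cos z$ along even $m$ and $u_m(z)\to\sin z$ along odd $m$. By Fatou's lemma, the two lower limits are at least $\varphi(0)\int g_\pm=ac_\pm/2$.
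\end{proof}

\begin{lem}\label{lem:lift}
Let $2\le k\le2m-1$ and $0<\delta<1$. For all sufficiently large $n$, there is an exchangeable $k$-wise independent $Y\in\{\pm1\}^n$ such that $\E|n^{-1/2}\sum_jY_j|$ is within $\delta$ of $\E|Z_m|$.
\end{lem}

\begin{proof}
Mix the laws of $Z_m$ and $Z_{k+1}$ with weights $1-\delta/2$ and $\delta/2$. The mixture has finitely many atoms, and at least $k+1$ of them. Its moments of orders $0,\dots,k$ are Gaussian, and its first absolute moment is within $\delta/2$ of $\E|Z_m|$.

Move each atom to a nearest possible value of $S_n/\sqrt n$. Then adjust the masses of $k+1$ fixed atoms so that the moments of orders $0,\dots,k$ equal those of $S_n/\sqrt n$. The adjustments solve a Vandermonde system whose matrix has an invertible limit and whose right-hand side tends to zero. They therefore tend to zero. For large $n$, we obtain a probability law with first absolute moment within $\delta$ of $\E|Z_m|$.

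Draw $n^{-1/2}\sum_jY_j$ from this law, and choose $Y$ uniformly given its sum. On the cube, $\sum_{|S|=r}\chi_S(x)$ is a polynomial of degree $r$ in $\sum_jx_j$. Its expectation at $Y$ thus vanishes for $1\le r\le k$. By exchangeability, $\E\chi_S(Y)=0$ for $1\le|S|\le k$.
\end{proof}

Choose $m=k/2+O(1)$ of the required parity with $2m-1\ge k$, and take $\delta=k^{-2}$. By Lemmas \ref{lem:GH} and \ref{lem:lift}, for either choice of sign and every $n\ge n_0(k)$, there is an exchangeable $k$-wise independent $Y$ with
\begin{equation}\label{eq:example}
\pm\Big(\E\Big|\frac1{\sqrt n}\sum_{j=1}^nY_j\Big|-a\Big)\ge(1-o(1))\frac{ac_\pm}{k},
\end{equation}
where the $o(1)$ depends only on $k$.

\section{Proof of Theorem \ref{thm:main}}

Put $\Lambda_\pm=\max\{\beta^2/4,c_\pm/k\}$. Apply \eqref{eq:stirling} with the least odd or even $n\ge\beta^{-2}$, and apply \eqref{eq:example} with $n\ge\max\{n_0(k),\beta^{-2}\}$. This gives
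\[
\pm\big(G_k^\pm(\beta)-a\big)\ge(1-o(1))\,a\Lambda_\pm .
\]
For the reverse inequalities, fix $\eps\in(0,1/2]$, a unit vector $w$ with $\norm{w}_\infty\le\beta$, and a $k$-wise independent $Y$. Note that $q/12\le\Lambda_\pm/3$. For each sign, we choose a frequency to which Lemmas \ref{lem:compare} and \ref{lem:edge} both apply.

To bound $\E|V|$ from above, define $T_0>0$ by
\[
\frac{\pi^2}{6T_0^2}=\Lambda_+-\frac q{12}\in\Big[\frac23\Lambda_+,\Lambda_+\Big],
\]
and set $T=(1-\eps)T_0$. Since $\frac23\Lambda_+\ge\beta^2/6$, we have $T_0\le\pi/\beta\le\pi/\sqrt q$. Let $\kappa=qT_0^2/(2\pi^2)\le1/2$. Then
\[
\frac{\pi^2}{12k}\le\Lambda_+=\frac{\pi^2}{6T_0^2}(1+\kappa),\qquad\text{so}\qquad\frac{T_0^2}{2}\le k(1+\kappa).
\]
For $0\le t\le T$, write $t^2=rT_0^2$, where $1-r\ge2\eps-\eps^2\ge3\eps/2$. All $|w_jt|$ are at most $\pi$, so \eqref{eq:cos} gives
\[
D(t)\le\frac{t^2}{2}(1-r\kappa)\le k\,\frac{r(1+\kappa)}{1+r\kappa}=k\Big(1-\frac{1-r}{1+r\kappa}\Big)\le(1-\eps)k .
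\]
Also $T\le\sqrt{3k}\le k$. Thus $T$ is $(k,\eps)$-admissible, and $T\asymp\Lambda_+^{-1/2}\to\infty$. Lemmas \ref{lem:compare} and \ref{lem:edge} yield
\[
\E|V|\le a\Big(1+\frac q{12}+\frac{\pi^2}{6T^2}\Big)+O_\eps(\Lambda_+^{3/2})
\le a\big(1+(1+C\eps)\Lambda_+\big)+O_\eps(\Lambda_+^{3/2}).
\]

To bound $\E|V|$ from below, define $T_0$ instead by
\[
\frac{\pi^2}{3T_0^2}=\Lambda_-+\frac q{12}\in\Big[\Lambda_-,\frac43\Lambda_-\Big],
\]
and again set $T=(1-\eps)T_0$. The quantity $\Lambda_-+q/12$ is at least $q/3$ and at least $\pi^2/(6k)$. Hence $T_0\le\pi/\sqrt q$ and $T_0^2\le2k$. Since $D(t)\le t^2/2$, the frequency $T$ is $(k,\eps)$-admissible. The same lemmas give
\[
\E|V|\ge a\Big(1+\frac q{12}-\frac{\pi^2}{3T^2}\Big)-O_\eps(\Lambda_-^{3/2})
\ge a\big(1-(1+C\eps)\Lambda_-\big)-O_\eps(\Lambda_-^{3/2}).
\]
Both estimates are uniform in $n$, $w$, and $Y$. Letting $\beta\to0$ and $k\to\infty$, and then $\eps\to0$, completes the proof.\qed

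\section{Proof of Theorem \ref{thm:all}}

Put $b_+=1$ and $b_-=\pi^2/6$. The lower bounds $\Delta_k^\pm\ge(1-o(1))ab_\pm/k$ already hold with $\psi(x)=|x|$. For the plus sign this is \eqref{eq:parity}. For the minus sign, let $n\to\infty$ in \eqref{eq:example} and \eqref{eq:stirling}.

Every convex $1$-Lipschitz $\psi$ is an affine function plus $\int(|x-s|-|s|)\,d\mu(s)$, where $\mu=\psi''/2$ is a positive measure of mass at most $1$. For the upper bounds, it therefore suffices to estimate
\[
\mathcal E=\E|V-s|-\E|W-s|
\]
uniformly in $s$. We first find the correct order, then the constants when $\norm{w}_\infty=O(k^{-1/2})$, and finally remove this restriction.

We use two facts. First, the Berry--Esseen bound $\sup_x|\PP(W\le x)-\PP(Z\le x)|\le C\sum_j|w_j|^3$ shows that every interval $I$ satisfies
\begin{equation}\label{eq:BE}
\PP(W\in I)\le\frac a2|I|+C\norm{w}_\infty .
\end{equation}
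Second, any $h<k$ coordinates of $Y$ are jointly uniform, and conditionally on their values the others are $(k-h)$-wise independent. Let $\sigma$ be the Euclidean norm of the remaining weights. If $\sigma=0$, then $\mathcal E=0$. Otherwise, $\mathcal E$ is $\sigma$ times an average of errors of the same form, for the normalized remaining weights and $(k-h)$-wise independent signs. By appending independent signs with zero weights, we may always assume $n\ge k$.

\subsection{The Order $1/k$}

Let $k\ge8$, and condition on the $h=\lfloor k/2\rfloor$ coordinates with the largest $|w_j|$. The remaining weights are at most $\sqrt{2/k}$ in absolute value. The frequency $T=\sqrt{k-h}$ is $(k-h,1/2)$-admissible for every unit vector. By Lemma \ref{lem:BS} and \eqref{eq:BE}, summed over intervals of length $1/T$, every unit vector also satisfies
\[
\E g_{\pm,T}(W-s)\le\frac CT\Big(\frac1T+\norm{w}_\infty\Big).
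\]
Applying Lemma \ref{lem:compare} to the normalized remaining weights gives
\begin{equation}\label{eq:order}
|\mathcal E|\le C\sigma\left(\frac1{\sqrt k}\Big(\frac1{\sqrt k}+\frac1{\sigma\sqrt k}\Big)+\frac1{k^2}\right)\le\frac {C'}k ,
\end{equation}
with $C'$ universal.

\subsection{Coefficients of Size $O(k^{-1/2})$}\label{sec:small}

Fix $K>0$. Consider any sequence of weights, sign vectors, and shifts $s_k$, with $k\to\infty$ and $\norm{w}_\infty\le K/\sqrt k$. We claim that
\begin{equation}\label{eq:claim}
\ell_\pm:=\limsup(\pm k\mathcal E)\le ab_\pm .
\end{equation}
Fix the sign and pass to a subsequence along which the upper limit is a limit.

We may assume that the probability measures $\nu_k=\sum_jw_j^2\delta_{\sqrt k|w_j|}$ converge weakly to a measure $\nu$ on $[0,K]$. Then, locally uniformly in $\tau$,
\[
\frac{D(\tau\sqrt k)}{k}\longrightarrow D_\infty(\tau):=\int\frac{1-\cos u\tau}{u^2}\,d\nu(u),
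\]
where the integrand equals $\tau^2/2$ at $u=0$. Next, define
\[
\rho_k(B)=\sqrt k\;\PP\big(\sqrt k(W-s_k)\in B\big).
\]
By \eqref{eq:BE}, $\rho_k(I)\le\frac a2|I|+CK$ for all intervals $I$. Along a further subsequence, $\rho_k$ converges vaguely to a positive measure $\rho$ obeying the same bound. The bound also implies $\int f\,d\rho_k\to\int f\,d\rho$ for every continuous $f$ with $f(x)=O(1/(1+x^2))$.

If $\max_{[0,\tau]}D_\infty<1$, then $T=\tau\sqrt k$ is $(k,\eps)$-admissible for some fixed $\eps$ and all large $k$. Since $k\,\E g_{\pm,T}(W-s_k)=\int g_{\pm,\tau}\,d\rho_k$, Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:limit}
\ell_\pm\le\int g_{\pm,\tau}\,d\rho\qquad\text{whenever }\max_{[0,\tau]}D_\infty<1 .
\end{equation}

We now describe $\rho$. Let $\Sigma=\{\tau:D_\infty(2\tau)=0\}$. A nonzero $\tau$ lies in $\Sigma$ exactly when $\nu$ is carried by the positive integer multiples of $\pi/|\tau|$. Hence $\Sigma$ is a discrete subgroup of $\R$. Either $\Sigma=\{0\}$, or $\Sigma=(\pi/\lambda)\mathbb Z$ for some $\lambda>0$ and $\nu$ is carried by $\{\lambda,2\lambda,\dots\}$. By \eqref{eq:decay},
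\[
|\widehat\rho_k(\tau)|\le\sqrt k\,e^{-D(2\tau\sqrt k)/4}\longrightarrow0
\]
locally uniformly off $\Sigma$. Thus the tempered distribution $\widehat\rho$ is supported on $\Sigma$.

Suppose that $\widehat f\in C_c^\infty$ and that its support meets $\Sigma$ in at most one point, $\tau_0$. Then $f*\rho$ is $e^{i\tau_0x}$ times a polynomial. As $f*\rho$ is bounded, this polynomial is constant. Finite sums of such $f$ are dense in the Schwartz space. It follows that $\rho$ is translation invariant if $\Sigma=\{0\}$, and $2\lambda$-periodic otherwise. In both cases, the bound on $\rho(I)$ shows that its mean density is at most $a/2$.

\medskip
Case 1: $\Sigma=\{0\}$. Since $D_\infty(\tau)\le\tau^2/2$, we can let $\tau\uparrow\sqrt2$ in \eqref{eq:limit}. Lemma \ref{lem:BS} gives $\ell_\pm\le ac_\pm\le ab_\pm$.

\medskip
Case 2: $\lambda>1$. Choose $1<\lambda'<\lambda$, and condition on the coordinates with $\sqrt k|w_j|>\lambda'$. There are at most $k/\lambda'^2$ of them. The remaining weights satisfy $\sigma^2=\nu_k([0,\lambda'])\to0$. By \eqref{eq:order}, $k|\mathcal E|\le C\sigma/(1-\lambda'^{-2})\to0$.

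\medskip
Case 3: $\lambda\le1$. Write $\lambda=\sqrt2\sin\alpha$ with $0<\alpha\le\pi/4$. Since $|\sin rx|\le r|\sin x|$ for positive integers $r$,
\[
D_\infty(\tau)\le\frac{1-\cos\lambda\tau}{\lambda^2}=\frac{\sin^2(\lambda\tau/2)}{\sin^2\alpha}.
\]
So \eqref{eq:limit} applies to every $0<\tau<2\alpha/\lambda$. Such a $\tau$ is less than $\pi/\lambda$, and Poisson summation with Lemma \ref{lem:BS} gives
\[
2\lambda\sum_{r\in\mathbb Z}g_{\pm,\tau}(x+2\lambda r)
=\frac{4c_\pm}{\tau^2}\pm\frac{4\lambda^2}{\pi^2}\sum_{r\ge1}\frac{\cos(\pi rx/\lambda)}{r^2}
\le\frac{4c_\pm}{\tau^2}+\frac{4\lambda^2c_\mp}{\pi^2}.
\]
Here we used that $\sum_{r\ge1}r^{-2}\cos rz=(z-\pi)^2/4-\pi^2/12$ on $[0,2\pi]$, so this series has range $[-c_+,c_-]$. Integrate over one period against $\rho$, and let $\tau\uparrow2\alpha/\lambda$. We obtain
\[
\ell_\pm\le aB_\pm(\alpha),\qquad B_\pm(\alpha)=\sin^2\alpha\Big(\frac{c_\pm}{\alpha^2}+\frac{4c_\mp}{\pi^2}\Big).
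\]
By \eqref{eq:cos} with $x=2\alpha$,
\[
B_-(\alpha)\le c_-\Big(1-\frac{2\alpha^2}{\pi^2}\Big)\Big(1+\frac{2\alpha^2}{\pi^2}\Big)\le b_- .
\]
For the other sign,
\[
\frac{B_+'(\alpha)}{2B_+(\alpha)}=\cot\alpha-\frac1{\alpha(1+8\alpha^2/\pi^2)} .
\]
The inequality $\tan\alpha\le\alpha(1+8\alpha^2/\pi^2)$ holds at $\alpha=\pi/4$, where it reads $1\le3\pi/8$. It then holds on $(0,\pi/4]$, because $(\tan\alpha-\alpha)/\alpha^3$ is increasing. Thus $B_+(\alpha)\le B_+(\pi/4)=1=b_+$. This proves \eqref{eq:claim}.

\subsection{Arbitrary Coefficients}

Fix $\eps\in(0,1/2)$, and condition on the $h=\lfloor\eps k\rfloor$ coordinates with the largest $|w_j|$. The remaining weights are at most $(\eps k)^{-1/2}$ in absolute value. If $\sigma\le\eps$, then \eqref{eq:order} gives $|\mathcal E|\le C\eps/k$. If $\sigma>\eps$, the normalized remaining weights are at most $\eps^{-3/2}/\sqrt{k-h}$. Since \eqref{eq:claim} holds along every sequence, it holds uniformly for $K=\eps^{-3/2}$, and so
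\[
\pm\mathcal E\le\sigma\,\frac{ab_\pm+o(1)}{k-h}\le\frac{ab_\pm+o(1)}{(1-\eps)k}.
\]
Hence $\limsup k\Delta_k^\pm\le\max\{C\eps,ab_\pm/(1-\eps)\}$. Letting $\eps\to0$ proves the theorem.\qed

\section{Application to the $\pi/2$ Theorem}

Theorem \ref{thm:main} also determines how much independence is needed in the level-1 inequality for Boolean functions that are weakly correlated with every coordinate.

\subsection{The $\frac\pi2$ Theorem under Bounded Independence}

Let $Y$ be $k$-wise independent with $k\ge2$, and let $f:\{\pm1\}^n\to\{\pm1\}$. The coordinates of $Y$ are orthonormal. The level-1 coefficients and weight of $f$ with respect to $Y$ are
\[
\widehat f_{\{j\}}=\E[f(Y)Y_j],\qquad W_1(f;Y)=\sum_{j=1}^n\widehat f_{\{j\}}^{\,2}.
\]
Let $A_k(\theta)$ be the supremum of $W_1(f;Y)$ over all $n$, all $k$-wise independent $Y$, and all $f$ with $\max_j|\widehat f_{\{j\}}|\le\theta$.

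\begin{thm}[$\frac\pi2$ Theorem under Bounded Independence]\label{thm:pi}
As $\theta\to0$ and $k\to\infty$, with no relation assumed between them,
\[
A_k(\theta)=\frac2\pi+(1+o(1))\max\left\{\frac{\theta^2}{2},\frac{\pi}{3k}\right\}.
\]
In both regimes, majority functions of suitable $k$-wise independent inputs attain this asymptotic value.
\end{thm}

For uniform inputs, the bound $2/\pi+O(\theta)$ is due to Khot, Kindler, Mossel, and O'Donnell \cite{KKMO}, and the bound $2/\pi+O(\theta^2)$ is due to Yu \cite{Yu}. By Theorem \ref{thm:pi}, independence of order $\theta^{-2}$ is necessary and sufficient for Yu's bound. The leading error term is the same as for uniform inputs exactly when $\liminf k\theta^2\ge2\pi/3$.

\subsection{Proof of Theorem \ref{thm:pi}}

The upper bound uses the reduction of \cite{KKMO,Yu}. Let $r=\sqrt{W_1(f;Y)}$. We may assume $r>a$. The weights $w_j=\widehat f_{\{j\}}/r$ satisfy $\norm{w}_2=1$ and $\norm{w}_\infty\le\theta/a$. Therefore
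\[
r=\E[f(Y)V]\le\E|V|\le G_k^+(\theta/a).
\]
Squaring and applying Theorem \ref{thm:main}, we get
\[
W_1(f;Y)\le a^2+(2a^2+o(1))\max\left\{\frac{\theta^2}{4a^2},\frac{\pi^2}{12k}\right\}
=\frac2\pi+(1+o(1))\max\left\{\frac{\theta^2}{2},\frac\pi{3k}\right\}.
\]

For the lower bound, let $n$ be odd, let $f$ be majority, and let $Y$ be exchangeable and $k$-wise independent. With $\mu=\E|n^{-1/2}\sum_jY_j|\le1$, symmetry gives
\[
\widehat f_{\{j\}}=\frac\mu{\sqrt n},\qquad W_1(f;Y)=\mu^2 .
\]
First take $Y=X$, and let $n$ be the least odd integer for which $\mu/\sqrt n\le\theta$. By \eqref{eq:stirling}, $n\sim a^2/\theta^2$ and $\mu^2=2/\pi+(1+o(1))\theta^2/2$. Next take $Y$ from \eqref{eq:example} with the plus sign and an odd $n\ge\max\{n_0(k),\theta^{-2}\}$. Then all level-1 coefficients are at most $\theta$, and $\mu^2\ge2/\pi+(1-o(1))\pi/(3k)$. The larger of these two values matches the upper bound.\qed

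\end{document}
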